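# The Limit of Data Acquisition for Model Confidence

Claude

*Autonomous unpublished manuscript*

Recent work acquires training data in order to raise a distance-based measure of model confidence, and studies which samples to select from a given pool. We ask a question that precedes selection: how much confidence can *any* pool deliver? We show that the answer is the value of an assignment problem between differently labeled evaluation samples, up to a factor $O(\log n)$, where $n$ is the size of the evaluation set. The factor does not depend on the dimension, the number of labels, the training set, or the spread of the data, and it is optimal even on a line. The proof rests on a geometric result of independent interest: on any $n$ points of Euclidean space, every nonnegative function with Lipschitz constant at most $c/\log n$ is exactly the expected distance to a random set. As a further consequence, we obtain a sharp, dimension-free comparison between the 1-Wasserstein distance and the largest difference in $k$-median costs.

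CCS Concepts: • **Computing methodologies** → **Machine learning**; • **Theory of computation** → *Computational geometry*.

Additional Key Words and Phrases: data acquisition, model confidence, optimal transport, random sets

## 1 INTRODUCTION

Training data is now traded, and a buyer would like to know what a purchase can achieve before paying for it. Li, Yu, and Koudas [10] introduced a version of this task in which the goal is model confidence. An evaluation sample receives high confidence when it is close to a training sample with the same predicted label and far from all training samples with other labels. They show that choosing the best samples from a pool is NP-hard, design several acquisition strategies, and observe experimentally that the gains level off as the budget grows.

Their guarantees compare an acquisition with the best acquisition from the same pool. They do not tell the model owner whether a different pool could do much better, although in the data market setting of [10] the owner cannot even inspect the pool. In this paper, we consider an owner who knows only the training set $\mathcal T$, the evaluation set $\mathcal E$, and the predictions on both. We study the supremum of the confidence over all acquisitions consistent with this knowledge, which we call the *attainable confidence*.

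The attainable confidence is finite because evaluation samples compete: a purchase that helps one of them hurts its neighbors with other labels. Pairing up competitors gives an upper bound, the *assignment ceiling*. The main challenge is to determine how much of this ceiling can be reached. Linear programming duality supplies a Lipschitz function that certifies the ceiling, whereas an acquisition can only produce distance functions, which are far more rigid.

We bridge this difference by writing a Lipschitz function as a nonnegative combination of distance functions with small total weight. First, we obtain smooth functions exactly, using random slabs whose errors are corrected iteratively. Second, we split an arbitrary Lipschitz function on $n$ points into $O(\log n)$ pieces, each of which is smooth or an average of cones.

Our contributions are as follows.

- We determine the attainable confidence within a factor $O(\log n)$ by solving one assignment problem, for any dimension, label set, and training set (Section 3).
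- We prove that every nonnegative 1-Lipschitz function on $n$ Euclidean points, divided by $O(\log n)$, is an expected distance to a random set (Sections 4 and 5).
- We show that both logarithms are necessary (Section 6.1).
- We give the optimal comparison between the 1-Wasserstein distance and the quantization-based distance of Liu and Pagès [11] with an unrestricted number of centers (Section 6.2).

## 2 PRELIMINARIES

This section fixes the notation and defines the quantity under study.

**Model Confidence.** Samples are points of $\mathbb R^D$ with the Euclidean norm $|\cdot|$, and $d(x,A)$ is the distance from $x$ to a nonempty closed set $A$. A model $\mathcal M$ assigns a label to each point. The sets $\mathcal T$ and $\mathcal E$ are finite, and $n=|\mathcal E|\ge2$. We assume that $\mathcal T$ contains at least two labels, including every label that occurs in $\mathcal E$.

Let $G(e,\mathcal T)$ be the distance from $e$ to the nearest sample of $\mathcal T$ with label $\mathcal M(e)$, and let $\bar G(e,\mathcal T)$ be the distance to the nearest sample with another label. As in [3, 10],

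$$\operatorname{conf}(\mathcal M,\mathcal T,\mathcal E)=\sum_{e\in\mathcal E}\frac{\bar G(e,\mathcal T)-G(e,\mathcal T)}2. \tag{1}$$

*Definition 2.1.* **Attainable Confidence.** The attainable confidence $\operatorname{conf}^*$ is the supremum of $\operatorname{conf}(\mathcal M',\mathcal T\cup\mathcal S,\mathcal E)$ over all finite $\mathcal S\subset\mathbb R^D$ and all models $\mathcal M'$ that agree with $\mathcal M$ on $\mathcal T\cup\mathcal E$.

Thus $\operatorname{conf}^*$ is the best upper bound that can be derived from the owner's knowledge. Moving the samples of $\mathcal S$ by at most $\delta$ changes each term of (1) by at most $\delta$. We may therefore treat $\mathcal S$ as an arbitrary finite collection of labeled points, with coincident positions allowed.

**Conventions.** All constants hidden in $O(\cdot)$ are absolute. In particular, they do not depend on $D$. We write $a_+=\max\{a,0\}$, and $\mathbb B(x,t)$ is a closed ball. For a function with locally Lipschitz gradient, $\|\nabla^2f\|$ is the operator norm of the Hessian, and bounds on it hold almost everywhere.

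We use the following fact without comment. If a continuous function vanishes outside an open set, and is $C^1$ with gradient norm at most $\lambda$ inside it, then it is $\lambda$-Lipschitz.

## 3 THE STUDY OF ATTAINABLE CONFIDENCE

In this section, we introduce the ceiling and state the main result. We then prove the upper bound and reduce the lower bound to a statement about random sets.

### 3.1 The Assignment Ceiling

*Definition 3.1.* **Assignment Ceiling.** For $e,e'\in\mathcal E$, let

$$\operatorname{cost}(e,e')=\begin{cases}\bar G(e,\mathcal T)&\text{if } e=e',\\ |e-e'|&\text{if }\mathcal M(e)\ne\mathcal M(e'),\\ \infty&\text{otherwise.}\end{cases}$$

The assignment ceiling is $U=\frac12\min_\pi\sum_e\operatorname{cost}(e,\pi(e))$, where $\pi$ ranges over the permutations of $\mathcal E$.

The Hungarian method computes $U$ in $O(n(n+|\mathcal T|)D+n^3)$ arithmetic operations, including the distance computations. No access to a pool is needed.

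**Theorem 3.2.** *There is an absolute constant $C$ such that every instance satisfies*

$$\frac{U}{C\log n}\le\operatorname{conf}^*\le U.$$

*The lower bound holds even when the budget is $n$ samples. The factor $\log n$ is optimal in every dimension $D\ge1$.*

*Proof of the upper bound.* Let $\mathcal T'=\mathcal T\cup\mathcal S$. For all $e,e'\in\mathcal E$,

$$\bar G(e,\mathcal T')\le\operatorname{cost}(e,e')+G(e',\mathcal T').$$

For $e=e'$ this holds because $\mathcal T\subseteq\mathcal T'$. For different labels it is the triangle inequality, applied to the sample that attains $G(e',\mathcal T')$. Set $e'=\pi(e)$ and sum over $e$. □

We prove the lower bound next, and optimality in Section 6.1.

### 3.2 From the Ceiling to an Acquisition

The expected distance to a random set is always nonnegative and 1-Lipschitz. The lower bound follows from a converse, whose proof occupies Sections 4 and 5.

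**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $X\subset\mathbb R^D$ have $n\ge2$ points, and let $\varphi:X\to[0,\infty)$ be 1-Lipschitz. Then there is a random nonempty finite set $A\subset\mathbb R^D$ such that, for every $x\in X$,*

$$d(x,A)\le\varphi(x)\ \text{ always},\qquad \mathbb E\,d(x,A)=\frac{\varphi(x)}{C_0\log n}.$$

*Proof of the lower bound in Theorem 3.2.* Duality for the assignment problem gives numbers $\alpha_e,\beta_e$ with $\alpha_e+\beta_{e'}\le\operatorname{cost}(e,e')$ and total sum $2U$. The cost is symmetric, so the numbers $c_e=(\alpha_e+\beta_e)/2$ satisfy

$$c_e+c_{e'}\le\operatorname{cost}(e,e')\quad\text{for all }e,e',\qquad\sum_ec_e=U. \tag{2}$$

Let $\Omega_y$ be the union of the open balls with center $e$ and radius $c_e$, over all $e$ with label $y$ and $c_e>0$. By (2), the sets $\Omega_y$ are pairwise disjoint, and $\Omega_y$ contains no sample of $\mathcal T$ with a label other than $y$. Call $e$ *enclosed* if $e\in\Omega_y$ for some $y\ne\mathcal M(e)$. The acquisition proceeds as follows.

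1. Set $\varphi(x)=\max_{e}(c_e-|x-e|)_+$, and draw $A$ from Theorem 3.3 with $X=\mathcal E$.
2. For each enclosed $e$, acquire a sample with label $\mathcal M(e)$ at a point of $A$ nearest to $e$.
3. For every other $e$, acquire a sample with label $\mathcal M(e)$ at $e$.

Let $\mathcal T'$ be the resulting training set. We consider two cases.

*Case 1: $e$ is enclosed.* Then $\varphi(e)=c_{e'}-|e-e'|$ for some $e'$ with another label, so $-\varphi(e)\ge c_e$ by (2). Step 2 gives $G(e,\mathcal T')\le d(e,A)$. Hence $e$ contributes at least $-d(e,A)/2$ to the confidence.

*Case 2: $e$ is not enclosed.* Then $G(e,\mathcal T')=0$ and $\varphi(e)\ge c_e$. The open ball of radius $\varphi(e)$ around $e$ lies in $\Omega_{\mathcal M(e)}$, so it contains no differently labeled sample from $\mathcal T$ or from Step 3. The samples from Step 2 lie in $A$. Therefore

$$\bar G(e,\mathcal T')\ge\min\{\varphi(e),d(e,A)\}=d(e,A),$$

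and $e$ contributes at least $d(e,A)/2$.

In both cases the expected contribution of $e$ is at least $c_e/(2C_0\log n)$. Summing over $e$, some outcome has confidence at least $U/(2C_0\log n)$. □

## 4 SLAB-BASED CONSTRUCTION

In this section, we show that sufficiently smooth functions are expected distances up to a constant factor.

Fix a finite set $X\subset\mathbb R^D$. For a nonnegative function $g$, consider the vectors $(d(x,A))_{x\in X}$ arising from nonempty closed sets $A$ with $d(x,A)\le g(x)$ on $X$. Let $K(g)$ be their convex hull. We write $f\in K(g)$ when the restriction of $f$ to $X$ belongs to it.

Each $A$ can be replaced by $|X|$ nearest points, which lie in a bounded region. Hence $K(g)$ is compact, and so it is closed under taking expectations. It contains $0$ and grows with $g$. Theorem 3.3 is the statement that $\varphi\in O(\log n)\,K(\varphi)$.

### 4.1 Random Slabs

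We first work at a single scale $R$. We remove from space a randomly shifted periodic family of slabs with variable thickness $b$.

**Theorem 4.1.** *Let $0<\eta\le1/4$. Suppose that $b:\mathbb R^D\to[0,R]$ satisfies $|\nabla b|\le\eta$ and has an $(\eta^2/R)$-Lipschitz gradient. Then there is a random closed set $A$ with $d(\cdot,A)\le b$ such that $F=\mathbb E\,d(\cdot,A)$ has a $(3\eta^2/R)$-Lipschitz gradient and*

$$(1-\eta)\frac{b^2}{4R}\le F\le(1+\eta)\frac{b^2}{4R}.$$

*Proof.* Rescale so that $R=1$. Let $O_s=\{y:y_1<s<y_1+b(y)\}$, where $y_1$ is the first coordinate. The open sets $O_{s+k}$, $k\in\mathbb Z$, are disjoint. Let $A$ be the complement of their union, with $s$ uniform in $[0,1)$. Define

$$m_t(x)=\min_{|z|\le t}\big(z_1+b(x+z)\big),\qquad q(x,t)=m_t(x)-t.$$

We have $d(x,A)>t$ exactly when $\mathbb B(x,t)$ lies in one slab, that is, when $x_1+t<s+k<x_1+m_t(x)$ for some $k$. Since $q\le1$, this event has probability $q(x,t)_+$. Thus $F(x)=\int_0^\infty q(x,t)_+\,dt$. The gradient bound on $b$ gives

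$$b(x)-(2+\eta)t\le q(x,t)\le b(x)-(2-\eta)t.$$

It follows that $d(x,A)\le b(x)$ and $b^2/(4+2\eta)\le F\le b^2/(4-2\eta)$, which implies the stated bounds on $F$.

It remains to prove smoothness. Let $\xi$ be the first coordinate vector, and put $N=(\xi+\nabla b)/|\xi+\nabla b|$. The Lipschitz constant of $N$ is at most $\eta^2/(1-\eta)\le1/2$. Since $\xi+\nabla b$ never vanishes, every minimizer in $m_t(x)$ satisfies $z=-tN(x+z)$.

For $t\le1$ this is the fixed-point equation of a contraction. Hence the minimizer $z_t(x)$ is unique and 1-Lipschitz in $x$. Differentiating a minimum with a unique minimizer gives $\nabla m_t(x)=\nabla b(x+z_t(x))$. Thus $|\nabla m_t|\le\eta$, and $\nabla m_t$ is $2\eta^2$-Lipschitz.

The function $q$ is $\eta$-Lipschitz in $x$ and decreases in $t$ at rate at least 1. Its zero $\tau(x)\in[0,1]$ is therefore $\eta$-Lipschitz. By dominated convergence,

$$\nabla F(x)=\int_0^{\tau(x)}\nabla m_t(x)\,dt,$$

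and this has Lipschitz constant at most $2\eta^2+\eta\cdot\eta$. □

### 4.2 Profiles and Error Correction

The error in Theorem 4.1 is small and is as smooth as the input. This allows us to correct it with more slabs.

*Definition 4.2.* **Profile.** A $\lambda$-profile is a bounded $\lambda$-Lipschitz function $w:\mathbb R^D\to[0,\infty)$ whose gradient is locally Lipschitz on $\{w>0\}$, with $w\|\nabla^2w\|\le\lambda^2$ there.

Note that if $w$ is a $\lambda$-profile and $t>0$, then $tw$ is a $t\lambda$-profile.

**Theorem 4.3.** *If $w$ is a $\lambda$-profile and $\lambda\ge1$, then $w\in O(\lambda)\,K(w)$.*

*Proof.* Fix a smooth $\theta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\theta(u-k)^2=1$. Put $\beta(u)=2\sqrt u\,\theta(\log_2u+3)$ for $u>0$, and $\beta(u)=0$ otherwise. Then $\beta$ is smooth, takes values in $[0,1]$, and is supported in $[1/16,1/4]$.

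Choose $C_1\ge1$ with $|\beta'|\le C_1$ and $|\beta''|+16|\beta'|\le C_1^2$. Set

$$\varepsilon=\frac1{196\,C_1^3},\qquad\eta=C_1\varepsilon,\qquad\text{so that}\qquad7\eta^{3/2}=\frac\varepsilon2.$$

We show that every $\varepsilon$-profile $w$ belongs to $4K(16w)$. The theorem follows by applying this to $\varepsilon w/\lambda$.

*Approximation.* For $k\in\mathbb Z$, let $b_k=2^k\beta(w/2^k)$. By the chain rule, $b_k$ satisfies the hypotheses of Theorem 4.1 with $R=2^k$. Moreover,

$$b_k\le16w,\qquad\sum_k\frac{b_k^2}{4\cdot2^k}=w.$$

Let $A_k$ and $F_k$ be given by that theorem, and put $F=\sum_kF_k$. Near a point $x$ with $w(x)>0$, only the at most three indices with $4w(x)\le2^k\le16w(x)$ contribute. Hence

$$|F-w|\le\eta w,\qquad\|\nabla^2F\|\le3\eta^2/w\quad\text{on }\{w>0\}. \tag{3}$$

For indices $k$ of one parity, the sets $\{b_k>0\}$ are disjoint, and so are the open complements of the $A_k$. Since balls are connected, the intersection of these $A_k$ is nonempty, and the distance to it is the sum of the distances to the $A_k$. At most one term of that sum is nonzero at any point. Averaging over the two parities gives $F/2\in K(16w)$.

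*Correction.* Let $v=w-(1-2\eta)F$. By (3),

$$\eta w\le v\le3\eta w,\qquad\|\nabla^2v\|\le4\eta^2/w,$$

so $v\|\nabla^2v\|\le12\eta^3$. To bound the gradient, fix $x$ with $w(x)>0$, and let $h=w(x)/\sqrt\eta$. On $\mathbb B(x,h)$ we have $w\ge w(x)/2$. Taylor's formula in the direction of $-\nabla v(x)$, together with $v\ge0$, gives

$$0\le v(x)-h|\nabla v(x)|+\frac{4\eta^2h^2}{w(x)}.$$

Thus $|\nabla v(x)|\le7\eta^{3/2}=\varepsilon/2$. Consequently $w_1=2v$ is again an $\varepsilon$-profile, $w_1\le w$, and

$$w=(1-2\eta)F+w_1/2.$$

Repeating the construction yields $w=(1-2\eta)\sum_{i\ge0}2^{-i}F^{(i)}$ with every $F^{(i)}\in2K(16w)$. Therefore $w\in4K(16w)$. □

## 5 SCALE-BASED DECOMPOSITION

To use Theorem 4.3, we must split a Lipschitz function into nonnegative smooth pieces. Taking one piece per distance scale would make their number depend on the spread of the data. In this section, we let the scale vary with the location, so that $O(\log n)$ steps always suffice.

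### 5.1 Smoothing at a Variable Scale

*Definition 5.1.* **Scale Function.** A scale function is a bounded 1-Lipschitz function $r:\mathbb R^D\to[0,\infty)$. A function $f$ is *$(r,\lambda)$-smooth* if it is $\lambda$-Lipschitz, its gradient is locally Lipschitz on $\{r>0\}$, and $r\|\nabla^2f\|\le\lambda$ there.

For $\lambda\ge2$, an $(r,\lambda)$-smooth function with $0\le f\le2r$ is a $\lambda$-profile.

**Theorem 5.2.** *There is an absolute constant $\lambda_0\ge2$ such that, for every scale function $r$ and every bounded 2-Lipschitz function $f$, some $(r,\lambda_0)$-smooth function $\tilde f$ satisfies $|\tilde f-f|\le r/4$.*

*Proof.* For a bounded 1-Lipschitz function $g$, the Lasry–Lions regularization [9]

$$S_tg(x)=\sup_z\inf_y\Big(g(y)+\frac{|y-z|^2}{4t}-\frac{|z-x|^2}{2t}\Big)$$

is 1-Lipschitz, lies within $t$ of $g$, and has a $(1/t)$-Lipschitz gradient. For the last property, note that $S_tg+|x|^2/(2t)$ is a supremum of affine functions. Also, $S_tg-|x|^2/(2t)$ is the supremum over $z$ of a jointly concave function of $(x,z)$, and is therefore concave.

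Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[1/2,3]$ and is supported in $[1/4,4]$. For $k\in\mathbb Z$, let $a_k=\zeta(2^{-k}S_{2^k/8}\,r)$. Then $a_k=1$ where $2^k\le r\le2^{k+1}$, and $a_k$ is supported where $2^k/8\le r\le5\cdot2^k$.

On $\{r>0\}$, the functions $\pi_k=a_k/\sum_ja_j$ thus form a partition of unity with at most six terms near each point. They satisfy $|\nabla\pi_k|=O(1/r)$ and $\|\nabla^2\pi_k\|=O(1/r^2)$.

Let $f_k=2S_{2^k/64}(f/2)$. On the support of $\pi_k$,

$$|f_k-f|\le r/4,\qquad|\nabla f_k|\le2,\qquad\|\nabla^2f_k\|=O(1/r).$$

Define $\tilde f=\sum_k\pi_kf_k$ on $\{r>0\}$, and $\tilde f=f$ elsewhere. Then $|\tilde f-f|\le r/4$. The derivatives of $\sum_k\pi_k$ vanish, so in the product rule each undifferentiated $f_k$ can be replaced by $f_k-f$. This gives $|\nabla\tilde f|=O(1)$ and $\|\nabla^2\tilde f\|=O(1/r)$ on $\{r>0\}$. Finally, $\tilde f-f$ is continuous, locally $O(1)$-Lipschitz on $\{r>0\}$, and zero elsewhere. It is therefore globally $O(1)$-Lipschitz. □

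### 5.2 Choosing the Scales

Call a finite set $P\subset\{r>0\}$ *$r$-separated* if $|p-q|\ge\max\{r(p),r(q)\}/3$ for all distinct $p,q\in P$. The *refinement* of $r$ by $P$ is the scale function

$$r'=\min\{r/4,\ d(\cdot,P)/2\},$$

where $r'=r/4$ if $P$ is empty. Let $n_r(x)$ be the number of points $y\in X$ with $|y-x|<r(x)$. One refinement can halve all these counts at once.

**Theorem 5.3.** *For every scale function $r$ there is an $r$-separated set whose refinement $r'$ satisfies $n_{r'}(x)\le n_r(x)/2$ for all $x\in X$.*

*Proof.* Points with $r(x)=0$ have count zero and can be ignored. For every other $x\in X$, let $h(x)$ be the least radius such that $\mathbb B_x=\mathbb B(x,h(x))$ contains more than $n_r(x)/2$ points of $X$. Then $h(x)<r(x)$. Process these points in nondecreasing order of $h$, and put $x$ into $P$ if $\mathbb B_x$ is disjoint from the balls already selected.

For each processed $x$, the ball $\mathbb B_x$ meets a selected ball that is no larger. Hence $d(x,P)\le2h(x)$ and $r'(x)\le h(x)$. The minimality of $h(x)$ now gives $n_{r'}(x)\le n_r(x)/2$.

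For separation, take distinct $p,q\in P$, named so that $\mathbb B_q$ contains at least as many points of $X$ as $\mathbb B_p$. Together the two disjoint balls contain more than $n_r(p)$ points. Since $h(p)<r(p)$, some point of $\mathbb B_q$ is at distance at least $r(p)$ from $p$. Disjointness also gives $h(q)<|p-q|$. Hence $r(p)\le2|p-q|$, and $r(q)\le3|p-q|$ because $r$ is 1-Lipschitz. □

### 5.3 Analysis of the Decomposition

Near a point of $P$, a refinement passes over arbitrarily many distance scales. We show that it nevertheless has constant cost.

**Theorem 5.4.** *Let $r'$ be the refinement of $r$ by an $r$-separated set $P$. If $v$ is $(r',2\lambda_0)$-smooth and $r/4\le v\le2r$, then $v\in O(1)\,K(v)$.*

*Proof.* Write $\lambda=2\lambda_0$. For $p\in P$, put $s_p=r(p)/(100\lambda)$ and $\rho_p(x)=|x-p|$. The balls $\mathbb B(p,s_p)$ are disjoint. On each of them, $r'=\rho_p/2$ and $|r-r(p)|\le r(p)/100$.

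If $\rho_p(x)\ge s_p/2$, then $r(x)\le r(p)+\rho_p(x)\le201\lambda\rho_p(x)$. Consequently,

$$r'\ge r/(402\lambda)\quad\text{wherever }\rho_p\ge s_p/2\text{ for all }p\in P. \tag{4}$$

Let $\chi_p$ be a smooth radial cutoff with values in $[0,1]$, equal to 1 on $\mathbb B(p,s_p/2)$ and supported in the interior of $\mathbb B(p,s_p)$. Choose it so that $|\nabla\chi_p|=O(1/s_p)$ and $\|\nabla^2\chi_p\|=O(1/s_p^2)$. Write $v=u+\kappa+w$, where

$$u=\sum_{p\in P}\chi_p\cdot\big(v-v(p)+\lambda\rho_p\big),\qquad\kappa=\lambda\sum_{p\in P}\frac{(s_p-\rho_p)_+^2}{2s_p}.$$

On $\mathbb B(p,s_p)$ we have $0\le u\le2\lambda\rho_p$ and $u+\kappa\le r(p)/40\le v$. Thus all three terms lie between $0$ and $v$. We treat them in turn.

1. On $\mathbb B(p,s_p)\setminus\{p\}$, we have $\|\nabla^2v\|\le2\lambda/\rho_p$ and $\|\nabla^2\rho_p\|\le1/\rho_p$. Hence $|\nabla u|=O(1)$ and $\|\nabla^2u\|=O(1/\rho_p)$ there, so $u$ is an $O(1)$-profile.

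2. Choose $t$ uniformly in $[0,1]$. Let $A$ be the complement of the open balls of radius $ts_p$ around the points $p\in P$. Then $d(\cdot,A)=\sum_p(ts_p-\rho_p)_+\le v$, and its expectation is $\kappa/\lambda$. Thus $\kappa\in\lambda K(v)$.

3. On $\mathbb B(p,s_p/2)$, the terms linear in $\rho_p$ cancel:
$$w=v(p)-\frac{\lambda s_p}2-\frac{\lambda\rho_p^2}{2s_p}.$$
This is a quadratic polynomial whose Hessian has norm $O(1/r)$. On $\{r>0\}\setminus P$, the functions $v,u,\kappa$ have locally Lipschitz gradients. Outside the balls $\mathbb B(p,s_p/2)$, their Hessians have norm $O(1/r)$, using (4) for $v$. All three are $O(1)$-Lipschitz, and $0\le w\le2r$. Thus $w$ is an $O(1)$-profile.

Applying Theorem 4.3 to $u$ and $w$ completes the proof. □

*Proof of Theorem 3.3.* Extend $\varphi$ to $\mathbb R^D$ by $y\mapsto\max_{x\in X}(\varphi(x)-|y-x|)_+$. The extension is bounded, nonnegative, and 1-Lipschitz.

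Let $r_0=\varphi/2$, and obtain $r_{j+1}$ from $r_j$ by Theorem 5.3. Apply Theorem 5.2 to $\varphi-r_j$ at scale $r_j$. This gives an $(r_j,\lambda_0)$-smooth function $\psi_j$ with

$$\tfrac34r_j\le\varphi-\psi_j\le\tfrac54r_j. \tag{5}$$

We have $0\le\psi_0\le\varphi=2r_0$. Hence $\psi_0$ is a $\lambda_0$-profile, and $\psi_0\in O(1)K(\varphi)$ by Theorem 4.3.

The difference $v_j=\psi_{j+1}-\psi_j$ is $(r_{j+1},2\lambda_0)$-smooth. By (5) and $r_{j+1}\le r_j/4$,

$$\tfrac7{16}r_j\le v_j\le\tfrac54r_j\le\varphi.$$

Theorem 5.4 gives $v_j\in O(1)K(\varphi)$. Therefore, for every $L\ge0$,

$$\psi_L=\psi_0+\sum_{j<L}v_j\in O(L+1)\,K(\varphi). \tag{6}$$

Take $L=\lfloor\log_2n\rfloor+1$. For $x\in X$ we have $n_{r_L}(x)\le n/2^L<1$, which forces $r_L(x)=0$. By (5), $\psi_L=\varphi$ on $X$. □

## 6 TIGHTNESS AND CONSEQUENCES

In this section, we show that the logarithm cannot be removed. We then apply our results to the comparison of probability distributions.

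### 6.1 A Hard Instance on the Line

Start from the interval $[0,1]$ on the first coordinate axis, at level 0. Split each interval into five equal parts. The first, third, and fifth are its closed *children*, and the other two are its open *gaps*. An interval $I$ at level $j$ has length $|I|=5^{-j}$, and we give it weight $\omega(I)=3^{-j}$.

The *marked points* of $I$ are its endpoints $a_I,b_I$ and its midpoint $m_I$. Each is also a marked point of a child, so it lies in an interval of every level and in no gap. For $L\ge1$, define

$$\Delta_If=f(a_I)-2f(m_I)+f(b_I),\qquad H(f)=\sum_{\operatorname{level}(I)<L}\frac{\omega(I)}{|I|}\,\Delta_If.$$

**Theorem 6.1.** *Some 1-Lipschitz function $f:[0,1]\to[-1,1]$ has $H(f)\ge2L/5$. In contrast, $|H(d(\cdot,A))|\le63$ for every nonempty finite $A\subset\mathbb R^D$.*

*Proof.* Let $h_I$ equal $-1$ on the left half of $I$, $+1$ on the right half, and $0$ elsewhere. Then $H(f)=\int f'\gamma$, where

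$$\gamma=\sum_{\operatorname{level}(I)<L}\frac{\omega(I)}{|I|}\,h_I.$$

Fix $I$ at a level below $L$. On its gaps, only $I$ and its ancestors contribute to $\gamma$. Each contribution is constant on each gap and nondecreasing on $I$. Hence the values of $\gamma$ on the two gaps differ by at least $2\omega(I)/|I|$, and the integral of $|\gamma|$ over them is at least $2\omega(I)/5$. All gaps are disjoint, so $\int|\gamma|\ge2L/5$. The first claim follows by taking $f(0)=0$ and $f'=\operatorname{sign}\gamma$.

Now let $f=d(\cdot,A)$. Call an interval $I$ of any level *high* if $\min_If>|I|$, and *low* otherwise. Descendants of high intervals are high. Let $\mathcal J$ be the family of maximal high intervals. They are disjoint, so $\sum_{J\in\mathcal J}\omega(J)\le1$.

*Low intervals.* Let $p$ be a marked point of a low interval $I$, with $f(p)>0$. All sufficiently deep intervals containing $p$ are high, so $p\in J$ for some $J\in\mathcal J$ with $J\subsetneq I$. The parent of $J$ is low, which gives $f(p)\le10|J|$. Therefore

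$$|\Delta_If|\le40\sum_{J\in\mathcal J,\ J\subsetneq I}|J|.$$

Exchanging the order of summation, the low intervals contribute to $|H(f)|$ at most

$$40\sum_{J\in\mathcal J}\omega(J)\sum_{k\ge1}(3/5)^k\le60.$$

*High intervals.* Fix $J\in\mathcal J$. Along $J$, the distance to any $a\in A$ exceeds $|J|$, so its second derivative is at most $1/|J|$. Hence $f(t)-(t-m_J)^2/(2|J|)$ is concave on $J$. This function is also $(3/2)$-Lipschitz, so the total variation of $f'$ on $J$ is at most $3+1=4$.

The ratio $|\Delta_If|/|I|$ is at most half the variation of $f'$ on $I$. The intervals $k$ levels below $J$ are disjoint, so together they contribute at most $2\cdot3^{-k}\omega(J)$. Summing over $k\ge0$ and over $J$ gives at most 3. □

Adding a constant to $f$ does not change $H(f)$, and $H$ involves at most $3^L$ points. Theorem 6.1 therefore shows that the logarithm in Theorem 3.3 is necessary, even without the condition $d(x,A)\le\varphi(x)$.

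*Proof of optimality in Theorem 3.2.* For each $I$ at level $j<L$, place $5^j3^{L-j}$ positive evaluation samples at each endpoint, and twice that many negative samples at the midpoint. Then $n=3^L(5^L-1)<15^L$. Let $\mathcal T$ consist of a positive sample at position 3 and a negative sample at position 4.

After any acquisition, let $A_+$ and $A_-$ be the two classes of the training set. By Theorem 6.1, the confidence is

$$\frac{3^L}2\Big(H\big(d(\cdot,A_-)\big)-H\big(d(\cdot,A_+)\big)\Big)\le63\cdot3^L.$$

Now take $f$ from the first claim of Theorem 6.1. Set $c_e=f(e)$ for positive samples and $c_e=-f(e)$ for negative samples. These numbers satisfy $c_e+c_{e'}\le\operatorname{cost}(e,e')$, so

$$U\ge\sum_ec_e=3^LH(f)\ge\frac{2L}5\,3^L.$$

Thus $U/\operatorname{conf}^*\ge2L/315=\Omega(\log n)$. Moving the evaluation samples by at most $\delta$ changes $U$ and $\operatorname{conf}^*$ by at most $n\delta$, so the samples can be made distinct. □

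### 6.2 Clustering Costs vs. Wasserstein Distance

For probability measures $\mu,\nu$ on $\mathbb R^D$ with bounded support, let

$$Q(\mu,\nu)=\sup_{A\text{ finite, nonempty}}\left|\int d(x,A)\,d\mu(x)-\int d(x,A)\,d\nu(x)\right|.$$

This is the largest difference between their $k$-median costs, over all $k$ and all choices of centers. In the notation of [11], it is $\sup_N\mathcal Q_{N,1}$. By Kantorovich–Rubinstein duality [13], the same supremum over all 1-Lipschitz functions is the Wasserstein distance $W_1$. In particular, $Q\le W_1$.

**Theorem 6.2.** *Let $X$ be the union of the supports of $\mu$ and $\nu$.*

1. *If $X$ has $n\ge2$ points, then $W_1=O(Q\log n)$.*
2. *If $X$ has diameter at most 1, then $W_1=O(Q\log(2/Q))$, where the bound is read as $0$ when $Q=0$.*

*The constants are independent of $D$, and both bounds have the optimal order for every $D\ge1$.*

*Proof.* Suppose first that $X$ is finite. Choose a 1-Lipschitz $\varphi$ on $X$ with $\min\varphi=0$ and $\int\varphi\,d(\mu-\nu)=W_1$. Integrating the identity in Theorem 3.3 proves the first claim.

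For the second claim, we have $\varphi\le1$, so (5) gives $0\le\varphi-\psi_L\le4^{-L}$. By (6),

$$W_1\le O(L+1)\,Q+4^{-L}\qquad\text{for every }L\ge0.$$

Both $Q$ and $W_1$ are continuous under $W_1$-convergence of their arguments. The inequality therefore extends to general $X$ by finite approximation. Take $L=\lceil\log_4(1/Q)\rceil$, or let $L\to\infty$ if $Q=0$.

For optimality, let $\mu$ and $\nu$ be the empirical distributions of the two classes in Section 6.1, and put $\delta=2/(5^L-1)$. Theorem 6.1 gives $Q\le63\delta$ and $W_1\ge2L\delta/5$, while $\log|X|$ and $\log(1/\delta)$ are both $\Theta(L)$. □

## 7 RELATED WORK

**Data Acquisition.** The setting of this paper is due to Li, Yu, and Koudas [10]. They identify conditions under which optimal selection is tractable, and give a $B/|\mathcal E|$ guarantee for neighbor-based pruning with budget $B$. Their distribution-based method is motivated by an imagined pool that fills the data space, which suggested Definition 2.1. We know of no earlier estimate of the confidence attainable over all pools.

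**Model Confidence and Margins.** The summand of (1) is the fast-separation score of Chouraqui et al. [3]. The same expression appears as the hypothesis margin of Crammer et al. [4]. Béthune et al. [1] observe that the largest mean certifiable robustness of a binary 1-Lipschitz classifier equals the Wasserstein distance between the classes. Our upper bound is a version of that observation for several labels and an existing training set. What is new here is how much of the bound distance functions can reach. Von Luxburg and Bousquet [14] express optimal Lipschitz classifiers through distances to sets of training points. Our application requires in addition that the coefficients be nonnegative and have a small sum, and Theorem 3.3 gives the optimal order of that sum for sets in the ambient space.

**Quantization and Random Sets.** The closest work to Section 6.2 is that of Liu and Pagès [11]. They prove $\mathcal Q_{N,1}\le W_1$, and show that the two distances induce the same topology when $N\ge D+2$. Theorem 6.2 gives a sharp quantitative comparison when $N$ is unrestricted. Dos Santos et al. [5] compare the full distributions of distance-based observables, obtaining injectivity results and lower bounds on Wasserstein distances. Lachièze-Rey and Molchanov [8] give positivity criteria for realizing prescribed contact distributions by a random closed set. Theorem 3.3 concerns the means of such distributions.

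**Multi-scale Methods.** Distances to random sets underlie Bourgain's embedding [2], which also loses a logarithm. That result preserves pairwise distances approximately and does not prescribe the expected distances. Indexing scales by local point counts, as in Section 5.2, follows the idea of measured descent [7], and the selection of balls is Vitali's greedy argument. Theorem 5.2 is a routine combination of Lasry–Lions regularization [9] and a Whitney-type partition of unity [12]. In Theorem 4.3, the gradient estimate is the argument behind Glaeser's inequality [6], and the iteration is the successive approximation used to prove the open mapping theorem.

## 8 CONCLUSION

We have shown that the confidence attainable by data acquisition equals the value of an assignment problem up to a factor whose worst-case order is exactly $\log n$, in every dimension. The same factor separates nonnegative Lipschitz functions from expected distances, and the Wasserstein distance from differences in clustering costs.

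The ceiling applies to every pool and budget, and it must be recomputed if retraining changes the predictions on $\mathcal T\cup\mathcal E$. The lower bound asserts that some pool and some consistent model come within a logarithmic factor of it. A particular pool or model class may fall further short. The factor applies to the final confidence, not to its increment, and we have not optimized the constants. Although the ceiling is computable in polynomial time, we claim no running time for producing the samples of Section 3.2.

## REFERENCES

[1] Louis Béthune, Thibaut Boissin, Mathieu Serrurier, Franck Mamalet, Corentin Friedrich, and Alberto González-Sanz. 2022. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. In *Advances in Neural Information Processing Systems 35*. arXiv:2104.05097.

[2] Jean Bourgain. 1985. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics* 52, 46–52.

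[3] Gabriella Chouraqui, Liron Cohen, Gil Einziger, and Liel Leman. 2022. A geometric method for improved uncertainty estimation in real-time. In *Uncertainty in Artificial Intelligence*. PMLR 180, 422–432.

[4] Koby Crammer, Ran Gilad-Bachrach, Amir Navot, and Naftali Tishby. 2002. Margin analysis of the LVQ algorithm. In *Advances in Neural Information Processing Systems 15*.

[5] Edivaldo Lopes dos Santos, Leandro Vicente Mauri, Washington Mio, and Tom Needham. 2026. The observable Wasserstein distance. arXiv:2605.09916.

[6] Georges Glaeser. 1963. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13, 2, 203–210.

[7] Robert Krauthgamer, James R. Lee, Manor Mendel, and Assaf Naor. 2005. Measured descent: a new embedding method for finite metrics. *Geometric and Functional Analysis* 15, 839–858.

[8] Raphaël Lachièze-Rey and Ilya Molchanov. 2015. Regularity conditions in the realisability problem with applications to point processes and random closed sets. *Annals of Applied Probability* 25. arXiv:1102.1950.

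[9] Jean-Michel Lasry and Pierre-Louis Lions. 1986. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* 55, 257–266.

[10] Yifan Li, Xiaohui Yu, and Nick Koudas. 2024. Data acquisition for improving model confidence. *Proc. ACM Manag. Data* 2, 3, Article 131.

[11] Yating Liu and Gilles Pagès. 2020. Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function. *Bernoulli* 26. arXiv:1801.06148.

[12] Elias M. Stein. 1970. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

[13] Cédric Villani. 2009. *Optimal Transport: Old and New*. Springer.

[14] Ulrike von Luxburg and Olivier Bousquet. 2004. Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research* 5, 669–695.
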